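\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{reductionrule}{Rule}
\newtheorem{openproblem}{Open Problem}
\newcommand{\Lang}[1]{\text{\normalfont\textsc{#1}}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\itw}{itw}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vars}{vars}
\def\phi{\varphi}

\title{From MaxSAT to QUBO without a Tree Decomposition:\\
Quasi-Polynomial Randomized Reductions from a Width Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Ising machines minimize a quadratic Hamiltonian, and \Lang{maxsat}
  instances reach them through reductions that should keep the
  treewidth small. Bannach, Grover, and Hecher gave such a reduction
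  for formulas of incidence treewidth $k$. It needs a tree
  decomposition as input, and they asked whether this can be avoided.
  With known algorithms, computing the decomposition first costs either
  a factor $\sqrt{\log k}$ in the width or time exponential in $k$.

  We show that the Hamiltonian can compute the decomposition itself.
  Given a formula of length $n$ and an upper bound $k$ on its incidence
  treewidth, a randomized reduction outputs in time $n^{O(\log\log n)}$
  one Hamiltonian of treewidth $O(k)$ whose ground states yield optimal
  assignments with high probability. In polynomial time it reaches
  treewidth $O(k\log\log k)$, provided $k\geq\log^2n$. With adaptive
  calls to an exact Ising machine, a constant factor is possible in
  deterministic polynomial time, and no bound $k$ is needed. In
  contrast, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time
  reduction that keeps the variables and the set of optimal assignments
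  achieves a constant factor.
\end{abstract}

\section{Introduction}

An instance of the \emph{maximum satisfiability} problem
(\Lang{maxsat}) is a set of weighted clauses (a \Lang{wcnf}), for
example
\[
\phi=(x_1\vee x_2\vee x_3\vee x_4)^{9}\wedge(\neg x_1)^2\wedge
(\neg x_2)^3\wedge(\neg x_3\vee x_1)^4\wedge(\neg x_4)^5 .
\]
An assignment pays the weights of the clauses it falsifies, and we look
for the cheapest one. An \emph{Ising processing unit} (\Lang{ipu}),
which is an idealized quantum annealer or neuromorphic chip, solves a
different problem called \Lang{qubo}. It receives a Hamiltonian
\[
H(x)=w_0+\sum_iw_ix_i+\sum_{i<j}w_{ij}x_ix_j
\]
with integer weights and returns a \emph{ground state}, that is, a
$0/1$-vector that minimizes $H$.

The treewidth of $H$ limits whether it can be placed on such a device.
This led Bannach, Grover, and Hecher~\cite{BGH} to study reductions
that preserve treewidth. Their main theorem gives linear-time
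reductions between \Lang{maxsat}, \Lang{max2sat}, and \Lang{qubo} that
(1)~add at most two to the primal treewidth $\tw(\phi)$, or
(2)~at most triple the incidence treewidth $\itw(\phi)$. Only the
second item is useful for formulas with long clauses, and only the
second item needs a tree decomposition as input. Their Open Problem~2
asks for a polynomial-time, cost-preserving reduction to clauses of
size three that achieves width $O(\itw(\phi))$ without one.

The obvious remedy is to compute a decomposition first. For
$k=\itw(\phi)$, this gives width $O(k\sqrt{\log k})$ in polynomial
time~\cite{FHL}, or width $O(k)$ in time
$2^{O(k)}|\phi|$~\cite{Korhonen}. This route cannot give a constant
factor in polynomial time unless $\mathrm{P}=\mathrm{NP}$, since Bonnet
recently proved that approximating treewidth within any constant is
$\mathrm{NP}$-hard~\cite{Bonnet}.

\subsection{Contribution I: Reductions that Need No Tree Decomposition}

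Our main result replaces the decomposition in item~(2) by a single
number. The reduction never learns a decomposition of width $O(k)$;
one appears only in the ground states of its output. Throughout,
$n\geq4$ is the bit length of $\phi$, and logarithms are binary.

\begin{theorem}[Main Theorem]\label{thm:main}
  Let $\phi$ be a \Lang{wcnf} with soft clauses, and let $k$ be a
  positive integer with $\itw(\phi)\leq k\leq n$. Put
  $\lambda=\lceil\log\log k\rceil$ if $k\geq\log^2n$, and
  $\lambda=\lceil\log\log n\rceil$ otherwise. Given $\phi$, $k$, and
  $t\in\{1,\dots,\lambda\}$, a randomized algorithm computes in time
  $n^{O(\lambda/t)}$ a Hamiltonian $H$ and an integer $M$ such that
  $\tw(H)=O(tk)$ and, with probability at least $1-1/n$:
  \begin{enumerate}
  \item $\cost(\phi)=(\min H)\bmod M$;
  \item every ground state of $H$ yields an optimal assignment of
    $\phi$, in time polynomial in $|H|$.
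  \end{enumerate}
\end{theorem}

The same width bound holds for $\itw(H)$, and $H$ can be rewritten as a
\Lang{max2sat} instance with the same primal graph. The choices $t=1$
and $t=\lambda$ improve the two known bounds.

\begin{corollary}[Constant Factor]\label{cor:const}
  Given $k\geq\itw(\phi)$, a randomized reduction as in
  Theorem~\ref{thm:main} achieves treewidth $O(k)$ in time
  $n^{O(\log\log n)}$.
\end{corollary}

\begin{corollary}[Polynomial Time]\label{cor:poly}
  Given $k\geq\max(\itw(\phi),\log^2n)$, a randomized reduction as in
  Theorem~\ref{thm:main} achieves treewidth $O(k\log\log k)$ in
  polynomial time.
\end{corollary}

For $k=n^{\Omega(1)}$, the first corollary lowers the time from
$2^{n^{\Omega(1)}}$ to $n^{O(\log\log n)}$. The second lowers the
factor $\sqrt{\log k}$ to $\log\log k$. If the \Lang{ipu} may be used
repeatedly, a much simpler argument gives a constant factor and
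polynomial time together.

\begin{theorem}\label{thm:adaptive}
  Given only $\phi$, a deterministic polynomial-time algorithm finds an
  optimal assignment with at most $n+1$ adaptive calls to an exact
  \Lang{ipu}, each on a Hamiltonian of treewidth $O(\itw(\phi)+1)$.
\end{theorem}

\subsection{Contribution II: A Lower Bound for All Encodings}

Call $H$ an \emph{encoding} of $\phi$ if $\vars(\phi)\subseteq\vars(H)$
and the restrictions of the ground states to $\vars(\phi)$ are exactly
the optimal assignments of $\phi$. Auxiliary variables and weights are
unrestricted. Clause splitting and the usual quadratization gadgets
produce encodings. The reduction of Theorem~\ref{thm:main} does not,
because the spin that holds a given variable is not fixed in advance.
For Corollary~\ref{cor:const} this is unavoidable, under a standard
assumption.

\begin{theorem}\label{thm:lower}
  Let $C$ be a constant. Suppose an algorithm maps every pair
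  $(\phi,k)$ with $k\geq\max(1,\itw(\phi))$ to an encoding of $\phi$ of
  treewidth at most $Ck$.
  \begin{enumerate}
  \item If it runs in deterministic polynomial time, then
    $\mathrm{P}=\mathrm{NP}$.
  \item If it runs in time $n^{O(\log\log n)}$ and succeeds with
    probability $2/3$, then
    $\mathrm{NP}\subseteq\mathrm{RTIME}(n^{O(\log\log n)})$.
  \end{enumerate}
\end{theorem}

Thus Open Problem~2 of~\cite{BGH} has a negative answer for encodings
unless $\mathrm{P}=\mathrm{NP}$, and a positive one for adaptive
reductions. We do not settle it as literally posed:
Theorem~\ref{thm:main} needs the number $k$ and randomness, preserves
the cost only modulo $M$, and loses a factor $\lambda$ in the width or
in the exponent. Our constants are also larger than three, so the
reduction of~\cite{BGH} remains preferable when a narrow decomposition
is at hand.

\subsection{Related Work}

Long clauses, or vertices of high degree, can be split along a
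\emph{given} decomposition~\cite{BGH,LMM,MarkovShi,SamerSzeider}. We are
not aware of an earlier reduction that avoids the decomposition and
beats the approach of approximating it first. A conceptual relative for
constant width is the result of Boja\'nczyk and Pilipczuk~\cite{BP} that
a decomposition can be defined inside monadic second-order logic.

We use several known ideas. Decomposing by balanced separators is due
to Robertson and Seymour~\cite{RS}; Elberfeld et al.~\cite{EJT} did it
in logarithmic space for constant width. Feige and Mahdian~\cite{FM}
showed that $O(k)$ samples certify the balance of a separator.
Simulating adaptive queries by weights of different magnitudes goes
back to Krentel~\cite{Krentel}. The correspondence between small space
and small width appears in~\cite{IY,PW}, and Lampis~\cite{Lampis} used
hashing to keep the width of a formula small. Our lower bound combines
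cut-and-paste arguments, as used for encodings by Mengel and
Wallon~\cite{MW}, with cut enumeration in the style of~\cite{VY}.

\subsection{Structure of this Article}

Section~\ref{sec:prelim} fixes notation and lists the results we cite.
Section~\ref{sec:main} proves the main theorem with four construction
rules. Section~\ref{sec:adaptive} treats adaptive calls,
Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

Every clause $c$ of a \Lang{wcnf} has a weight
$w(c)\in\mathbb{N}\cup\{\infty\}$, written in binary. It is \emph{soft}
if the weight is finite and \emph{hard} otherwise. We write
$\cost(\phi)$ for the cost of an optimal assignment and call $\phi$
\emph{satisfiable} if this is finite. To \emph{soften} a formula, give
every hard clause a weight that exceeds the total soft weight. This
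keeps the optimal assignments of a satisfiable formula, so we assume
that the input $\phi$ has only soft clauses.

A Boolean circuit of size $m$ can be expressed by hard clauses with
$O(m)$ auxiliary variables, whose values are determined by the inputs.
A cardinality constraint on $m$ variables has a circuit of size $O(m)$.

\subsection{Structural Graph Theory}

A \emph{tree decomposition} $(T,\chi)$ of a graph assigns a \emph{bag}
$\chi(\tau)$ of vertices to every node $\tau$ of a rooted tree $T$. The
bags containing any one vertex must form a nonempty subtree, and every
edge must lie in a bag. The \emph{width} is the largest bag size minus
one, and the \emph{treewidth} is the least possible width.

The \emph{primal graph} of a formula or Hamiltonian joins variables that
share a clause or term. The \emph{incidence graph} $I_\phi$ joins each
clause to its variables. Their treewidths are $\tw$ and $\itw$, and
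$\itw\leq\tw+1$.

We write $N(R)$ for the set of vertices outside $R$ with a neighbor in
$R$. A \emph{separation} $(A,X,B)$ is a partition of the vertex set into
possibly empty parts with no edge between the \emph{sides} $A$ and $B$.
For vertex weights $\mu\geq0$, a set $F$ is \emph{$\mu$-balanced} if
every component of $G-F$ has at most half of the total weight.

\begin{fact}[{\cite[Section~7.6]{Cygan}}]\label{fact:sep}
  Every tree decomposition has a $\mu$-balanced bag. If
  $\tw(G)<\kappa$, there is a separation $(A,X,B)$ with $|X|\leq\kappa$
  in which each side has at most $2/3$ of the total weight.
\end{fact}

\begin{fact}[\cite{RS,Cygan}]\label{fact:rec}
  Start with the region $R=V(G)$. For each region $R$ choose
  $Z_R\subseteq R$, and let the components of $G[R]-Z_R$ be its child
  regions. If this terminates, the bags $N(R)\cup Z_R$ form a tree
  decomposition.
\end{fact}

\begin{fact}[\cite{Korhonen,FHL}]\label{fact:approx}
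  If $\tw(G)\leq\kappa$ and $\kappa\geq2$, a decomposition of width
  $O(\kappa)$ can be found in time $2^{O(\kappa)}|V(G)|$, and one of
  width $O(\kappa\sqrt{\log\kappa})$ in randomized polynomial time.
\end{fact}

\begin{fact}[Consequence of Mader's theorem~\cite{Mader}]\label{fact:mader}
  Let $Q_1,\dots,Q_m$ be disjoint vertex sets, and consider the paths
  whose ends lie in two different $Q_i$. If no $\nu+1$ of them are
  vertex-disjoint, then some $2\nu$ or fewer vertices meet all of them.
\end{fact}

A set system \emph{shatters} $T$ if every subset of $T$ is the
intersection of $T$ with a member of the system. Its
\emph{VC-dimension} is the largest size of a shattered set.

\begin{fact}[\cite{Sauer,VC}]\label{fact:vc}
  A set system of VC-dimension at most $D$ on $m$ points has at most
  $(m+1)^D$ members. For an absolute constant $c$, any
  $u\geq c(D+\log(1/\delta))$ independent uniform samples estimate the
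  relative sizes of all members within $0.01$, with probability at
  least $1-\delta$.
\end{fact}

The next lemma is item~(1) of the main theorem of~\cite{BGH}, in the
form we need. We derive it from Rosenberg's
substitution~\cite{Rosenberg}.

\begin{lemma}\label{lem:qubo}
  A satisfiable \Lang{wcnf} $\psi$ can be transformed in polynomial time
  into an encoding $H$ with $\min H=\cost(\psi)$ and
  $\tw(H)\leq\tw(\psi)+2$.
\end{lemma}
\begin{proof}
  Soften $\psi$. A clause $(\ell_1\vee\dots\vee\ell_m)^w$ costs
  $wf_1\cdots f_m$, where $f_i=1-\ell_i$. The polynomial
  $P(y,f,y')=yf-2yy'-2fy'+3y'$ vanishes if $y'=yf$ and is at least one
  otherwise. Put $y_1=f_1$ and take new variables $y_2,\dots,y_m$. The
  minimum of $w\big(y_m+\sum_{i\geq2}P(y_{i-1},f_i,y_i)\big)$ over the
  new variables is the cost of the clause. Let $H$ be the sum of these
  expressions. For each clause, attach to a bag containing its variables
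  a path of bags, each holding these variables and two consecutive
  $y_i$.
\end{proof}

Conversely, for $w>0$ the term $wxy$ is the cost of
$(\neg x\vee\neg y)^w$, and $w-wxy$ is the cost of
$(x)^w\wedge(\neg x\vee y)^w$. Linear terms are unit clauses. Up to a
known constant, a Hamiltonian is therefore a \Lang{max2sat} instance
with the same primal graph.

\section{From MaxSAT to QUBO without a Decomposition}\label{sec:main}

Let $G=(V,E)$ be $I_\phi$ with an additional vertex adjacent to all
others, and let $\kappa=k+2$. Then $G$ is connected, $\tw(G)<\kappa$,
and we may assume $V\subseteq\{0,\dots,n-1\}$. By Lemma~\ref{lem:qubo}
it suffices to build a \Lang{wcnf} of small \emph{primal} treewidth.

A formula with $O(1)$ variables per vertex of $G$, clauses along the
edges, and $O(\kappa)$ global variables has treewidth $O(\kappa)$, even
if we know no decomposition of $G$. Such a formula can find a
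separator. Feeding its answer into the next formula, however, raises
the size by a polynomial factor, so we can afford few rounds. We show
that $O(\log\log\kappa)$ rounds produce a short list containing a
balanced separator for \emph{every} weight function. A machine with
little memory turns this list into a decomposition, along which a final
formula evaluates $\phi$.

\subsection{From Templates to Formulas}

A \emph{template} is a \Lang{wcnf} $\psi$ in which some variables are
\emph{parameters}. Each parameter has an \emph{intended value}, which
the reduction need not know. Let $\psi^*$ be $\psi$ with the parameters
fixed to these values. A \emph{gadget} for a bit is a satisfiable
\Lang{wcnf} with an \emph{output variable} that equals this bit in every
optimal assignment. For a known bit, a hard unit clause is a gadget.

\begin{reductionrule}\label{rule:plug}
  Applicable to a template $\psi$ with a gadget $\gamma_p$ for the
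  intended value of each parameter $p$. Let $M$ be one plus the total
  soft weight of $\psi$. For each $p$, add a private copy of $\gamma_p$,
  multiply its weights by $M$, and identify its output variable
  with~$p$.
\end{reductionrule}

\begin{lemma}\label{lem:plug}
  The result $\psi'$ of Rule~\ref{rule:plug} has treewidth at most the
  maximum of $\tw(\psi)$ and all $\tw(\gamma_p)$. If $\psi^*$ is
  satisfiable, then so is $\psi'$, and
  $\cost(\psi^*)=\cost(\psi')\bmod M$. In that case every optimal
  assignment of $\psi'$ gives the parameters their intended values and
  is optimal for $\psi^*$.
\end{lemma}
\begin{proof}
  Gluing graphs at single vertices does not raise the maximum treewidth.
  Let $L=M\sum_p\cost(\gamma_p)$. Optimal assignments of the gadgets and
  of $\psi^*$ combine to one of cost $L+\cost(\psi^*)<L+M$. An assignment
  that is not optimal on some gadget costs at least $L+M$. Hence every
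  optimum is optimal on all gadgets, and the claims follow.
\end{proof}

\begin{reductionrule}\label{rule:machine}
  Applicable to a deterministic Turing machine that outputs one bit and
  uses polynomial time and space $S\geq\log m$ on the intended read-only
  input of length $m$. For every time step introduce $O(S)$ variables
  for the configuration, with the input head position in binary, and new
  parameters $p_1,\dots,p_m$ for the input. Add hard clauses for
  \[
  e_0=0,\qquad e_i=e_{i-1}\vee(p_i\wedge[\text{the input head is at }i]),
  \]
  and for a circuit of size $O(S)$ that computes the next configuration
  from the current one and $e_m$. Fix the initial configuration.
\end{reductionrule}

\begin{lemma}\label{lem:machine}
  Rule~\ref{rule:machine} yields a template $\psi$ of polynomial size and
  treewidth $O(S)$ such that $\psi^*$ is a gadget for the output of the
  machine.
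\end{lemma}
\begin{proof}
  The only satisfying assignment of $\psi^*$ describes the run. For the
  width, go through the time steps, and within a step through
  $i=1,\dots,m$. A bag needs two configurations, the variables
  $e_{i-1},e_i,p_i$, and the gates of one circuit of size $O(S)$.
\end{proof}

\subsection{From Wide Bags to Narrow Separators}\label{sec:refine}

Assume $\kappa\geq\log n$. Fact~\ref{fact:approx} provides a
\emph{coarse} decomposition of $G$ with at most $n$ bags, all nonempty
and of size at most $K=O(\kappa\sqrt{\log\kappa})$. Let $d$ be the least
positive integer with $0.9^dK\leq\kappa$, so $d=O(\log\log\kappa)$. Let
$q=c_0\kappa$, where the constant $c_0$ is a sufficiently large multiple
of $100$.

For each coarse bag $W$ and each \emph{level} $j\in\{0,\dots,d-1\}$, the
reduction prepares two lists of \emph{tokens}:
\begin{itemize}
\item the \emph{boundary list} has one token on every vertex of $G$;
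\item the \emph{sample list} has $\lceil q/0.9^j\rceil$ tokens, each on a
  uniformly random vertex of $W$.
\end{itemize}
Every token gets a uniformly random \emph{bucket} from
$\{1,\dots,100q\}$. All choices are independent.

Let $R\subseteq V$. A boundary token is \emph{active} if it lies on
$N(R)$, and a sample token is active if it lies on $R$. A separation
$(A,X,B)$ of $G$ is \emph{admissible} for a list if, on each side, the
active tokens of that list occupy at most $0.75q$ buckets. The
separation $(\emptyset,V,\emptyset)$ is always admissible. The
\emph{value} of a separation is
\begin{equation}\label{eq:value}
  3^n|X|+\sum_{v\in A}3^v+\sum_{v\in B}2\cdot3^v .
\end{equation}
Distinct separations have distinct values, and a smaller $X$ means a
smaller value. For each of the two lists, \emph{choose} the admissible
separation of least value. Let $X_j(R)$ be the union of their two middle
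parts.

The only \emph{region} of $W$ at level $0$ is $V$. The regions at level
$j+1$ are the components of $G[R]-X_j(R)$ for the regions $R$ at level
$j$. To analyze them we need a bound in the spirit of Feige and
Mahdian~\cite{FM}, which we prove for completeness.

\begin{lemma}\label{lem:vc}
  In any graph $J$, the components of the graphs $J-X$ with
  $|X|\leq\kappa$ form a set system of VC-dimension less than $7\kappa$.
\end{lemma}
\begin{proof}
  Let $T$ be shattered, with $|T|=x\kappa\geq\kappa$. There are no
  $\kappa+1$ disjoint paths that each join two vertices of $T$, since a
  component containing exactly one end of each would have $\kappa+1$
  neighbors. By Fact~\ref{fact:mader} there is a set $Y$ with
  $|Y|\leq2\kappa$ such that every component of $J-Y$ has at most one
  vertex of $T$.

  Let $D$ be a component of $J-X$. Let $D'$ consist of $D\cap Y$ and all
  components of $J-Y$ adjacent to $D\cap Y$. If $D\cap Y=\emptyset$, then
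  $D'=\emptyset$ and $|D\cap T|\leq1$. Otherwise $D$ and $D'$ agree on $Y$
  and on every component of $J-Y$ that avoids $X$. In both cases
  $D\cap T$ and $D'\cap T$ differ in at most $\kappa$ elements. There are
  at most $4^\kappa$ sets $D'$, so $2^{x\kappa}\leq4^\kappa(ex)^\kappa$.
  This gives $x<7$.
\end{proof}

\begin{lemma}\label{lem:regions}
  With probability at least $1-1/(2n)$, every region $R$ of every coarse
  bag $W$ at every level $j$ satisfies
  \[
  |N(R)|\leq q,\qquad|R\cap W|\leq0.9^j|W|,\qquad
  \text{and, if $j<d$,}\quad|X_j(R)|\leq2\kappa .
  \]
\end{lemma}
\begin{proof}
  The first two bounds hold at level $0$. Fix the random choices of the
  levels before $j<d$ and a region $R$ at level $j$ that satisfies them.
  Let $\rho=|R\cap W|/(0.9^j|W|)\leq1$, and let $u$ be the number of
  active sample tokens. The following hold together with probability
  $1-2^{-\Omega(q)}$.
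  \begin{enumerate}
  \item[(a)] $|u-\rho q|\leq0.01q$. This is a Chernoff bound, as $u$ is
    binomial with mean in $[\rho q,\rho q+1]$.
  \item[(b)] In each list, at most $0.05q$ active tokens fall into the
    bucket of an earlier active token. Given (a), a list has at most
    $1.01q$ active tokens. Each collides with probability at most
    $0.0101$, whatever the earlier buckets are, so a Chernoff bound
    applies again.
  \item[(c)] If $\rho>0.9$, then for all $X$ with $|X|\leq\kappa$, every
    component $D$ of $G[R]-X$ carries at least
    $u\,(|D\cap W|/|R\cap W|-0.01)$ active sample tokens. Given
    $u\geq0.89q$, these tokens are independent and uniform on $R\cap W$,
    so this follows from Lemma~\ref{lem:vc} and Fact~\ref{fact:vc}.
  \end{enumerate}
  Assume (a)--(c). Weight each vertex by its number of active tokens in
  one list. Fact~\ref{fact:sep} gives a separation with $|X|\leq\kappa$
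  and at most $\frac23\cdot1.01q<0.75q$ active tokens per side. It is
  admissible, so both chosen separations have $|X|\leq\kappa$ and
  $|X_j(R)|\leq2\kappa$. By (b), each side of a chosen separation carries
  at most $0.8q$ active tokens of its list.

  Let $R'\subseteq R$ be a region at level $j+1$. The vertices of
  $N(R')\setminus X_j(R)$ belong to $N(R)$ and lie on the same side as
  $R'$ in the boundary separation. Hence
  $|N(R')|\leq0.8q+2\kappa\leq q$.

  Now let $X$ be the middle part of the sample separation, and let
  $D\supseteq R'$ be a component of $G[R]-X$. It lies on one side and so
  carries at most $0.8q$ active sample tokens. If
  $|D\cap W|>0.9^{j+1}|W|$, then $\rho>0.9$, and (a) and (c) give at least
  \[
  (\rho-0.01)\,q\,(0.9/\rho-0.01)\geq0.88q
  \]
  such tokens, a contradiction. Thus $|R'\cap W|\leq0.9^{j+1}|W|$.

  There are at most $n$ regions per bag and level. Since
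  $q\geq c_0\log n$, a union bound finishes the proof.
\end{proof}

Let $\mathcal F$ consist of the following sets, for all coarse bags $W$
and their regions $R$:
\[
N(R)\cup X_j(R)\ \text{ if $R$ is at level $j<d$,}\qquad
N(R)\cup(R\cap W)\ \text{ if $R$ is at level $d$.}
\]
There are at most $n^2(d+1)$ of them. In the event of
Lemma~\ref{lem:regions}, each has at most $s=q+2\kappa$ vertices.

\begin{lemma}\label{lem:universal}
  For every weight function $\mu\geq0$, some set in $\mathcal F$ is
  $\mu$-balanced.
\end{lemma}
\begin{proof}
  Suppose not. Call a set \emph{heavy} if it has more than half of the
  total weight, and note that two heavy sets intersect. Let $W$ be a
  $\mu$-balanced coarse bag.

  Let $R$ be a heavy region of $W$ at level $j$, and let
  $F\in\mathcal F$ be its set. By assumption $G-F$ has a heavy component
  $D$. It meets $R$ and avoids $N(R)$, so $D\subseteq R$. If $j<d$, then
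  $D$ avoids $X_j(R)$ and lies in a region at level $j+1$, which is
  therefore heavy. Starting from $V$, we reach a heavy region at level
  $d$. There $D$ is heavy, connected, and disjoint from $W$. This
  contradicts the choice of $W$.
\end{proof}

\subsection{From Separators to Gadgets}

The \emph{trace} of a coarse bag $W$ and a vertex $v_0$ starts with
$R_0=V$. At level $j$ it records the two separations chosen for $R_j$,
and the component $R_{j+1}$ of $G[R_j]-X_j(R_j)$ that contains $v_0$. If
there is no such component, $R_{j+1}=\emptyset$. Every region occurs in
the trace of each of its vertices. A \emph{trace bit} tells whether a
given vertex belongs to a given set of a given trace.

\begin{reductionrule}\label{rule:chain}
  Applicable to $W$, $v_0$, and at most $t$ consecutive levels. A level
  has variables $r_v$ and $r'_v$ for $v\in V$. The $r_v$ of the first
  level are parameters for its set $R_j$, and the $r'_v$ of a level are
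  the $r_v$ of the next. For each level and each of its two lists, add
  variables $a_v,x_v,b_v$ for $v\in V$, variables $\alpha_i,\beta_i$ for
  the buckets, and the following hard constraints:
  \begin{itemize}
  \item exactly one of $a_v,x_v,b_v$ holds, and $\neg a_u\vee\neg b_v$ for
    all adjacent $u,v$;
  \item for a sample token on $v$ in bucket $i$, the clauses
    $r_v\wedge a_v\rightarrow\alpha_i$ and
    $r_v\wedge b_v\rightarrow\beta_i$;
  \item for a boundary token on $v$ in bucket $i$, the same clauses with
    $r_u\wedge\neg r_v$ in place of $r_v$, for every neighbor $u$ of $v$;
  \item $\sum_i\alpha_i\leq0.75q$ and $\sum_i\beta_i\leq0.75q$.
  \end{itemize}
  Let $f_v$ abbreviate ``$r_v$ holds and $x_v$ is false for both
  lists''. Add the hard clauses $f_{v_0}\rightarrow r'_{v_0}$ and
  $r'_u\wedge f_v\rightarrow r'_v$ for all adjacent $u,v$.

  Each level has three \emph{groups} of soft unit clauses. The first two
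  express the values~\eqref{eq:value} of the two separations, and the
  third expresses $\sum_vr'_v$. From the last group of the last level
  backwards, multiply each group by one plus the total weight of all
  later groups.
\end{reductionrule}

\begin{lemma}\label{lem:trace}
  A gadget of treewidth $O(t\kappa)$ for any trace bit can be built in
  time $n^{O(\lceil d/t\rceil)}$.
\end{lemma}
\begin{proof}
  Let $\psi$ be a template from Rule~\ref{rule:chain}. We show
  \emph{(i)} that the optimal assignments of $\psi^*$ describe the trace
  and \emph{(ii)} that $\tw(\psi)=O(t\kappa)$. Then \emph{(iii)} we
  combine the templates.

  For \emph{(i)}, the trace gives a satisfying assignment if we switch on
  exactly the occupied buckets. Take any satisfying assignment whose sets
  differ from the trace, and consider the first group where they differ.
  If the group belongs to a separation, the hard clauses make this
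  separation admissible, so its value is larger than in the trace.
  Otherwise the hard clauses force $\{v\mid r'_v\}\supsetneq R_{j+1}$.
  Either way the assignment pays at least one more unit in this group,
  which outweighs all later groups. It is not optimal.

  For \emph{(ii)}, take a decomposition of $G$ of width less than
  $\kappa$. It is used only in the analysis. Replace each vertex by its
  $O(t)$ variables. Add to every bag the $O(tq)$ bucket variables and
  gates of the cardinality constraints. Apart from these, every clause
  mentions only variables of one vertex or of two adjacent vertices, so
  it is covered.

  For \emph{(iii)}, cut the $d$ levels into $\lceil d/t\rceil$ blocks.
  The parameters of the first block are known, since $R_0=V$. Those of a
  later block are trace bits of the previous block, and we apply
  Rule~\ref{rule:plug}. By Lemma~\ref{lem:plug} the results are gadgets
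  of treewidth $O(t\kappa)$. A template has $n^{O(1)}$ clauses, at most
  $n$ parameters, and weights of $O(tn)$ bits. A gadget for the $i$th
  block thus has $n^{i+O(1)}$ clauses and weights of $O(itn)$ bits.
\end{proof}

\subsection{From Separators to a Tree Decomposition}

The reduction must fix the shape of the decomposition in advance. Let
$T_n$ be the tree of all sequences $(i_1,\dots,i_r)$ of positive integers
with $\prod_j\max(2,i_j)\leq n$, where the children of a sequence extend
it by one entry. By induction on the real bound $x\geq1$, the tree $T_x$
has at most
\[
1+10x^2\sum_{i\geq1}\max(2,i)^{-2}\leq1+9x^2\leq10x^2
\]
nodes.

\begin{lemma}\label{lem:decomp}
  In the event of Lemma~\ref{lem:regions}, $G$ has a tree decomposition
  $(T_n,\chi)$ with bags of size at most $10s$ for which
  ``$v\in\chi(\tau)$'' can be decided from $G$, the coarse bags, and the
  trace bits in polynomial time and space $O(\log n\log s)$.
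\end{lemma}
\begin{proof}
  A set in $\mathcal F$ has a \emph{name} $(W,v_0,j)$ of $O(\log n)$
  bits, and membership in it can be read from the input in logarithmic
  space. We run a new recursion as in Fact~\ref{fact:rec}. At a region
  $R$ we select $F,F'\in\mathcal F$ and put $Z_R=R\cap(F\cup F')$. By
  induction, $R$ avoids all sets selected at its proper ancestors, and
  these sets cover $N(R)$. The \emph{age} of $v\in N(R)$ is the distance
  from $R$ to the nearest proper ancestor at which a selected set
  contains $v$.

  \paragraph*{Selection:} Let $F$ be the first set of $\mathcal F$ that is
  balanced for the indicator function of $R$. Let $F'$ be the first that
  is balanced for the weights $1.5^{\mathrm{age}(v)}$ on $N(R)$ and zero
  elsewhere. Both exist by Lemma~\ref{lem:universal}. Sort the children of
  $R$ by decreasing size, breaking ties by their least vertex. The $i$th
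  child has at most $|R|/\max(2,i)$ vertices. Hence the recursion tree is
  a subtree of $T_n$, and we give the other nodes empty bags.

  \paragraph*{Width:} Let
  $\Phi(R)=\sum_{v\in N(R)}1.5^{\mathrm{age}(v)}$, so that $\Phi(V)=0$.
  Consider a child $R'$. The at most $2s$ vertices of $N(R')$ in
  $F\cup F'$ have age one. The others belong to $N(R)$, lie in the
  component of $G-F'$ that contains $R'$, and have aged by one. Thus
  $\Phi(R')\leq3s+\frac34\Phi(R)$, and $\Phi\leq12s$ everywhere. It
  follows that $|N(R)|\leq8s$, so every bag has at most $10s$ vertices.

  \paragraph*{Space:} The same bound shows that no age exceeds
  $h=\lfloor\log_{1.5}(12s)\rfloor$. Therefore $R$ is a component of $G$
  minus the sets selected at its $h$ nearest proper ancestors. We store
  the names of these sets and one vertex of $R$, which takes
  $O(\log n\log s)$ bits.

  Undirected connectivity is decidable in logarithmic
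  space~\cite{Reingold}. With a constant number of nested loops over
  vertices and names, we can thus test membership in $R$ and $N(R)$,
  compute ages, find $F$ and $F'$, and find a vertex of the $i$th child.
  After scaling by $2^h$, all weights are integers of $O(\log n)$ bits. We
  then update the stored data and forget the oldest pair of names.
  Walking from the root to $\tau$ takes at most $\log n$ such steps.
\end{proof}

\subsection{From the Tree Decomposition to QUBO}

The last rule is the simulated dynamic program of~\cite[Lemma~3]{BGH},
with the content of the bags left open. Let $(T,\chi)$ be a decomposition
of $I_\phi$ with bags of size at most $m$, of which only $T$ and $m$ are
known. Replacing nodes by paths of copies, we may assume that each node
has at most two children. Let $\tau_i$ denote the $i$th vertex of
$\chi(\tau)$. We write $\langle P\rangle$ for a new parameter whose
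intended value is the truth value of the statement $P$. Statements about
an undefined $\tau_i$ are false.

\begin{reductionrule}\label{rule:dp}
  Applicable to $\phi$, $T$, and $m$. Introduce variables $z_{\tau,i}$ for
  all nodes $\tau$ and $i\leq m$. With $\sigma$ ranging over the children
  of $\tau$, add the hard constraints
  \begin{align}
    &\langle\tau_i=\sigma_j\text{ is a variable}\rangle\rightarrow
      (z_{\tau,i}\leftrightarrow z_{\sigma,j}),\label{eq:sync}\\
    &\langle\tau_i\text{ is a clause}\rangle\wedge z_{\tau,i}\rightarrow
      \bigvee_j\big(\langle\tau_j\in\tau_i\rangle\wedge z_{\tau,j}\big)\vee
      \bigvee_j\big(\langle\neg\tau_j\in\tau_i\rangle\wedge\neg z_{\tau,j}\big)\vee
      \bigvee_{\sigma,j}\big(\langle\sigma_j=\tau_i\rangle\wedge z_{\sigma,j}\big).
      \label{eq:reason}
  \end{align}
  For all $\tau$, $i$, and $c\in\phi$, add the soft clause
  \begin{equation}\label{eq:pay}
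    \big(\langle\tau_i=c\text{ and $\tau$ is the topmost node containing $c$}\rangle
    \rightarrow z_{\tau,i}\big)^{w(c)} .
  \end{equation}
\end{reductionrule}

\begin{lemma}\label{lem:dp}
  Rule~\ref{rule:dp} yields a template $\psi$ of polynomial size and
  treewidth $O(m)$ with $\cost(\psi^*)=\cost(\phi)$. In an optimal
  assignment of $\psi^*$, the values $z_{\tau,i}$ at variables $\tau_i$
  form an optimal assignment of $\phi$.
\end{lemma}
\begin{proof}
  Give each node a bag with its own $z$-variables and those of its
  children. For each constraint, attach a copy of this bag extended by the
  $O(m)$ private parameters and gates of the constraint. This shows the
  width bound.

  Take a satisfying assignment of $\psi^*$. By~\eqref{eq:sync}, all copies
  of a variable agree and define an assignment $\beta$ of $\phi$. If the
  topmost copy of a clause is true, following~\eqref{eq:reason} downwards
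  leads to one of its literals that is true under $\beta$.
  By~\eqref{eq:pay}, $\beta$ costs no more than the given assignment.

  Conversely, copy an assignment $\beta$ of $\phi$ into the $z$-variables.
  Make the copy of $c$ at $\tau$ true exactly if some bag in the subtree
  of $\tau$ contains both $c$ and the variable of a true literal of $c$.
  This satisfies~\eqref{eq:reason}, as the bags containing $c$ are
  connected. The topmost copy is true exactly if $\beta$ satisfies $c$, so
  the costs are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  If $k<(\lambda/t)\log n$, Fact~\ref{fact:approx} gives a decomposition
  of width $O(k)$ in time $n^{O(\lambda/t)}$. We apply Rule~\ref{rule:dp}
  with known parameters, then Rule~\ref{rule:plug} and
  Lemma~\ref{lem:qubo}.

  Otherwise $\kappa\geq\log n$. We also have $\log n\log s=O(tk)$. Indeed,
  for $k\geq\log^2n$ the left side is $O(\sqrt k\log k)$, and for smaller
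  $k$ we have $\log s=O(\lambda)$ and $\lambda\log n\leq tk$.

  Compute a coarse decomposition with failure probability at most
  $1/(2n)$, and output the zero Hamiltonian if this fails. Draw the
  tokens. Apply Rule~\ref{rule:dp} to $T_n$ with $m=10s$. The intended
  decomposition is that of Lemma~\ref{lem:decomp}, without the additional
  vertex of $G$. For decoding, add the parameters
  $\langle\tau_i=x\rangle$ for all $\tau$, $i$, and $x\in\vars(\phi)$.

  In the event of Lemma~\ref{lem:regions}, every parameter can be computed
  from known data and the trace bits in polynomial time and space $O(tk)$,
  by Lemma~\ref{lem:decomp}. Express each such computation by
  Rule~\ref{rule:machine}, and use Rule~\ref{rule:plug} to attach the
  gadgets of Lemma~\ref{lem:trace}. This gives a gadget for every
  parameter. One more application of Rule~\ref{rule:plug} gives a formula
  and the number $M$, and Lemma~\ref{lem:qubo} turns the formula into $H$.

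  For all random choices, the treewidth is $O(tk)$ and the time is
  $n^{O(1)}\cdot n^{O(\lceil d/t\rceil)}=n^{O(\lambda/t)}$. In the event of
  Lemma~\ref{lem:regions}, both items follow from Lemmas~\ref{lem:qubo},
  \ref{lem:plug}, and~\ref{lem:dp}. The parameters
  $\langle\tau_i=x\rangle$ tell us where a ground state stores the value
  of $x$.
\end{proof}

\section{Intermezzo: Adaptive Calls}\label{sec:adaptive}

If we may read the answer of one call before making the next, the
classical recursion~\cite{RS} suffices. We state it in a form that the
next section reuses.

\begin{lemma}\label{lem:rs}
  Suppose a subroutine returns, for any $Y\subseteq V(G)$, a set $X$ with
  $|X|\leq g$ such that each component of $G-X$ has at most
  $\frac23|Y|+g$ vertices of $Y$. Then a decomposition with bags of size at
  most $7g+4$ can be found in polynomial time with at most $|V(G)|$ calls,
  all with $|Y|\leq6g+3$. The number $g$ need not be known.
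\end{lemma}
\begin{proof}
  Use Fact~\ref{fact:rec}. At a region $R$, call the subroutine with
  $Y=N(R)$, and let $Z_R$ be $X\cap R$ together with one arbitrary vertex
  of $R$. A child $R'$ has $|N(R')|\leq\frac23|N(R)|+2g+1$. By induction
  $|N(R)|\leq6g+3$. Every call removes a vertex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
  Let $G=I_\phi$ and $g=\itw(\phi)+1$. Given $Y$, describe a separation by
  variables $a_v,x_v,b_v$ as in Rule~\ref{rule:chain}. Require that each
  side has at most $\frac23|Y|$ vertices of $Y$, and minimize
  $\sum_vx_v$. By Fact~\ref{fact:sep} the optimum is at most $g$. Placing
  the variables of $Y$ and the $O(|Y|)$ gates into all bags shows that the
  treewidth is $O(g+|Y|)=O(g)$. With Lemma~\ref{lem:qubo}, one call
  implements the subroutine of Lemma~\ref{lem:rs}. A final call solves
  $\phi$ by Rule~\ref{rule:dp} with known parameters.
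\end{proof}

\section{Hardness of Encodings via Cut Enumeration}\label{sec:lower}

We prove Theorem~\ref{thm:lower} by extracting a decomposition from any
narrow encoding of a suitable formula. This decides the following
problem.

\begin{fact}[{\cite[Theorem~1]{Bonnet}}]\label{fact:bonnet}
  For every fixed $r>1$, given a graph $G$ and a positive integer $k$, it
  is $\mathrm{NP}$-hard to distinguish $\tw(G)\leq k$ from $\tw(G)>rk$.
\end{fact}

\paragraph{The Formula.} Given $G=(V,E)$ and $k$, let $\Gamma$ be the graph
with a clique $Q_v=\{y_{v,1},\dots,y_{v,k}\}$ for each $v\in V$ and an edge
$y_{u,1}y_{v,1}$ for each $uv\in E$. The variables of $\phi$ are the
vertices of $\Gamma$, a \emph{switch} $s_e$ for each edge $e$ of $\Gamma$,
and one more variable $z$. All clauses have weight one. They express
\[
s_e\rightarrow(y\leftrightarrow y')\quad\text{for each edge $e=yy'$ of $\Gamma$,}
\qquad z\vee\bigvee_{v\in V}y_{v,i}\quad\text{for $i=1,\dots,k$.}
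\]
Since $\cost(\phi)=0$, the optimal assignments are those that satisfy all
clauses.

Suppose $\tw(G)\leq k$. Then $\tw(\Gamma)\leq k$. Attach a bag of size five
for each switch and its two clauses, and add $z$ and the $k$ long clauses
to all bags. This shows $\itw(\phi)\leq\max(k,4)+k+1\leq6k$. We may take
$C$ to be an integer. Let $H$ be the encoding returned for $(\phi,6k)$, let
$\Delta$ be its primal graph, and put $p=6Ck+1>\tw(\Delta)$.

Let $(A,S,B)$ be a separation of $\Delta$. If two ground states agree on
$S$, we can \emph{mix} them by taking one on $A$ and the other on $B$. The
energies of the two possible mixtures sum to $2\min H$, so both are ground
states.

\paragraph{Cheap Bipartitions.} A pair $(U,U')$ of disjoint subsets of $V$
is \emph{cheap} if some $2p$ or fewer vertices of $\Delta$ meet all paths
from $\bigcup_{v\in U}Q_v$ to $\bigcup_{v\in U'}Q_v$. One maximum flow
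computation tests this. Shrinking $U$ or $U'$ keeps a pair cheap.

\begin{lemma}\label{lem:exists}
  For every $Y\subseteq V$ there is a cheap bipartition $(U,U')$ of $V$ such
  that each part has at most $\frac23|Y|+2p$ vertices of $Y$, and the edges
  of $G$ between the parts have a vertex cover of size at most $2p$.
\end{lemma}
\begin{proof}
  By Fact~\ref{fact:sep}, $\Delta$ has a separation $(A,S,B)$ with
  $|S|\leq p$ and at most $\frac23|Y|$ of the vertices $y_{v,1}$, $v\in Y$,
  on each side. Consider a matching of $\Gamma$ between $A$ and $B$ with $m$
  edges. Make $z$ and the switches of the matching true, give the two ends
  of each matching edge a common value, and make all other variables false.
  These $2^m$ assignments extend to ground states. If $m>|S|$, two of the
  ground states agree on $S$, and their mixture violates a switch clause.
  Hence $m\leq p$. By K\H{o}nig's theorem, a set $S'$ of at most $p$
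  vertices covers all edges of $\Gamma$ between $A$ and $B$.

  Put $S^*=S\cup S'$. Each $Q_v\setminus S^*$ is a clique of $\Gamma$ and so
  lies within $A$ or within $B$. Let
  $U=\{v\mid Q_v\setminus S^*\subseteq A\}$ and $U'=V\setminus U$. The set
  $S^*$ shows that this pair is cheap. The set
  $X=\{v\mid y_{v,1}\in S^*\}$ has size at most $2p$ and covers the edges
  between $U$ and $U'$. Outside $X$, each part has at most $\frac23|Y|$
  vertices of $Y$.
\end{proof}

The long clauses ensure that there are few cheap bipartitions.

\begin{lemma}\label{lem:few}
  All cheap bipartitions of $V$ can be listed in time polynomial in $|H|$.
\end{lemma}
\begin{proof}
  Let $Z\subseteq V$ be a nonempty set all of whose bipartitions are cheap.
  Consider $\nu$ disjoint paths in $\Delta$, each joining two different
  cliques $Q_v$ with $v\in Z$. A random bipartition of $Z$ separates the ends
  of $\nu/2$ paths in expectation, so $\nu\leq4p$. By Fact~\ref{fact:mader},
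  a set $S$ with $|S|\leq8p$ meets all paths between different such cliques.

  For $f\colon\{1,\dots,k\}\to Z$, make exactly the variables $y_{f(i),i}$
  true. This satisfies all clauses of $\phi$ and extends to a ground state
  $\beta_f$. Suppose $\beta_f$ and $\beta_{f'}$ agree on $S$ although
  $f(i)\neq f'(i)$ for some $i$. Then $y_{f(i),i}$ and $y_{f'(i),i}$ are not
  in $S$, and they lie in different components of $\Delta-S$. Use
  $\beta_{f'}$ on the component of $y_{f(i),i}$ and $\beta_f$ elsewhere. This
  mixture falsifies the $i$th long clause, a contradiction. Thus
  $|Z|^k\leq2^{8p}$, and $|Z|$ is at most the constant $D=2^{48C+8}$.

  Order $V$ arbitrarily. For each prefix, the first parts of its cheap
  bipartitions form a set system of VC-dimension at most $D$. By
  Fact~\ref{fact:vc} there are at most $(|V|+1)^D$ of them. To get the list
  for the next prefix, add the next vertex to either part of each listed
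  pair and keep the results that are cheap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Given $G$ and $k$, compute $H$ and list the cheap bipartitions. For any
  $Y$, we find a bipartition as in Lemma~\ref{lem:exists} by going through
  the list and computing minimum vertex covers in bipartite graphs. The
  cover is a valid answer for Lemma~\ref{lem:rs} with $g=2p$. Hence, if
  $\tw(G)\leq k$ and the assumed algorithm succeeds, we obtain a
  decomposition of $G$ of width at most $14p+3\leq(84C+17)k$.

  Run this procedure with the time bound valid in that case. Accept only if
  it outputs a correct decomposition of at most this width. It never accepts
  if $\tw(G)>(84C+17)k$. Both items follow from Fact~\ref{fact:bonnet}.
\end{proof}

A formula with clauses of size at most three and incidence treewidth $w$ has
primal treewidth at most $3w+2$: replace each clause in a bag by its
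variables. By Lemma~\ref{lem:qubo}, the theorem therefore also covers
encodings into \Lang{max3sat} and \Lang{max2sat}.

\section{Conclusion and Future Research}\label{sec:conclusion}

A reduction from \Lang{maxsat} to \Lang{qubo} can use a small incidence
treewidth without ever finding a narrow tree decomposition, provided it is
told a bound on the width. Table~\ref{table:results} compares the resulting
bounds with the earlier ones. The results are theoretical: our Hamiltonians
are large, their weights have polynomially many bits, and we assume exact
ground states.

\begin{table}[htbp]
  \caption{Reductions from \Lang{maxsat} with incidence treewidth at most $k$
    to \Lang{qubo}. The two corollaries are randomized and preserve the cost
    modulo a known number. Corollary~\ref{cor:poly} assumes $k\geq\log^2n$.}
  \label{table:results}
  \centering\medskip
  \begin{tabular}{lllll}
    \toprule
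    Source & Extra input & Time & Width & Calls\\
    \midrule
    \cite{BGH} & decomposition & linear & $3k$ & $1$\\
    \cite{BGH} with \cite{Korhonen} & none & $2^{O(k)}n$ & $O(k)$ & $1$\\
    \cite{BGH} with \cite{FHL} & none & $n^{O(1)}$ & $O(k\sqrt{\log k})$ & $1$\\
    \midrule
    Corollary~\ref{cor:const} & the number $k$ & $n^{O(\log\log n)}$ & $O(k)$ & $1$\\
    Corollary~\ref{cor:poly} & the number $k$ & $n^{O(1)}$ & $O(k\log\log k)$ & $1$\\
    Theorem~\ref{thm:adaptive} & none & $n^{O(1)}$ & $O(k)$ & $n+1$\\
    \bottomrule
  \end{tabular}
\end{table}

For $k\geq\log^2n$, the remaining loss comes only from the $d$ levels of
Section~\ref{sec:refine}.

\begin{openproblem}
  Given $\phi$ and $k\geq\itw(\phi)$, can a Hamiltonian as in
  Theorem~\ref{thm:main} with treewidth $O(k)$ be computed in polynomial
  time?
\end{openproblem}

The number $k$ fixes how many global variables our templates use. The
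adaptive algorithm does not need it.

\begin{openproblem}
  Without a bound on $\itw(\phi)$ as input, is there a polynomial-time
  reduction to a single Hamiltonian of treewidth
  $o\big(\itw(\phi)\sqrt{\log\itw(\phi)}\big)$?
\end{openproblem}

\end{document}
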